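# Off-policy Value Evaluation under Every Symmetric Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the choice of loss affects unbiased off-policy value evaluation. Jiang and Li (2016) showed that in tree MDPs the doubly robust estimator with the true Q-function has minimum variance. We ask whether one unbiased estimator can be nearly best for absolute error, maximal error, all moments, and every other symmetric convex loss at once. Theirs cannot: at horizon $H$ its worst-case suboptimality factor is exactly $2H+1$. We construct an estimator whose factor is at most $14$, for every horizon and every pair of policies. If the variance must also stay within $1+\epsilon$ times the Cramér–Rao bound, the best possible factor is $\Theta(\min\{H,\log(1/\epsilon)\})$. At every sample size, averaging our estimator is locally minimax in absolute error up to a universal constant, even against biased estimators. The tree structure matters: in DAG MDPs no constant factor is possible, already at horizon $3$.

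## 1. Introduction

We study unbiased estimators for *off-policy value evaluation*, in which trajectories of a behavior policy are used to estimate the value of a target policy. Jiang and Li (2016) settled the case of squared error in discrete tree MDPs, which make no Markov assumption on the observations. Their doubly robust (DR) estimator attains the Cramér–Rao (C-R) bound when it is given the true Q-function. We call this estimator *oracle DR*.

Variance is only one of the criteria in use. The Hoeffding intervals that Jiang and Li discuss depend on the range of the estimate, and their experiments crop outlying estimates. With heavy-tailed importance weights, the variance may be dominated by trajectories that a dataset is unlikely to contain, and absolute error is then more informative.

Each criterion has its own best unbiased estimator. In a model with a complete sufficient statistic these estimators coincide, by the Lehmann–Scheffé theorem. Tree MDPs generally have no such statistic, because the known behavior policy supplies many functions with mean zero. It is therefore natural to ask whether a single estimator can serve all the criteria approximately, and how much variance it must give up to do so.

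We answer both questions. Call an unbiased estimator *$K$-optimal* if its error, divided by $K$, is at least as good as the error of every unbiased estimator under every symmetric convex loss. There are three contributions.

1. Every tree MDP has a $14$-optimal estimator. The worst-case factor of oracle DR is exactly $2H+1$, and DAG MDPs admit no constant factor.
2. We determine the trade-off with variance up to constants. Allowing a relative excess $\epsilon$ over the C-R bound reduces the factor to $\Theta(\min\{H,\log(1/\epsilon)\})$.
3. The same estimator attains the local minimax absolute error among *all* estimators up to a constant, at every sample size. A median of its averages does the same for high-confidence error.

Like the optimality of oracle DR, these results concern an estimator tuned to a reference MDP. The estimator is unbiased whichever reference is used, and the third guarantee holds on a neighborhood of the reference that does not shrink with the sample size.

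## 2. Related Work

DR was brought to contextual bandits by Dudík et al. (2011) and to reinforcement learning by Jiang and Li (2016). The description of estimators as importance sampling plus mean-zero action terms goes back to Robins et al. (1994); see also Zinkevich et al. (2006) and Thomas and Brunskill (2016). Later optimality results mainly concern variance or mean squared error (Farajtabar et al., 2018; Kallus and Uehara, 2020; Yin and Wang, 2020). Kallus and Uehara (2019) combine asymptotic efficiency with boundedness, without exact unbiasedness.

The closest work in our setting is Wang (2026). It optimizes the same action terms for sequential certification and finds that the optimum differs from the variance-optimal one. Barankin (1949) characterizes locally best unbiased estimators for a given moment. Both treat one criterion at a time. We know of no earlier off-policy guarantee against all unbiased estimators under all symmetric convex losses.

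Our methods come from interpolation theory. Simultaneous near-best approximation in two norms was established for triangular matrices and Hardy spaces by Kaftal et al. (1992) and Pisier (1992). Pisier obtains it by splitting the difference of two minimizers inside the subspace, a property called K-closedness. We use that device. Our choice of levels follows the proof of K-divisibility (Brudnyi and Krugljak, 1991; Cwikel, 1984).

For martingales, related splittings go back to Gundy (1968), and Moyart (2025) proves K-closedness results. We do not claim the qualitative splitting as new. Lemma 2 gives a short online version with the constants and the covariance property that we need. The proof of Theorem 2 uses extrapolation in the manner of Yano (1951); see Kislyakov and Kruglyak (2013) for related work on near-minimizers. The two-point argument in Theorem 3 follows Donoho and Liu (1991).

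## 3. Background

### 3.1 Tree MDPs

We use the discrete tree MDPs of Jiang and Li. The state at time $t$ is the history $h_t=o_1a_1\cdots a_{t-1}o_t$. A trajectory is $h_{H+1}$, and its reward $R(h_{H+1})$ is a known function. The sets of actions and observations are finite and may depend on the history.

An MDP $M$ on the tree is specified by the probabilities $P(o\mid h,a)$, including the law of $o_1$. The behavior policy $\pi_0$ and the target policy $\pi_1$ are known. We take $P$ and $\pi_0$ to be positive on every branch. Write $P_M$ for the law of a trajectory under $\pi_0$. Write $v=v(M)$, $V$ and $Q$ for the value and the value functions of $\pi_1$.

**Notation.** Expectations, norms $\|\cdot\|_p$ and inner products refer to $P_M$ unless stated otherwise. We put $\rho_t=\pi_1(a_t|h_t)/\pi_0(a_t|h_t)$ and $\rho_{1:t}=\rho_1\cdots\rho_t$.

### 3.2 Unbiased Estimators

Except in Section 4.3, an estimator is a function $T$ of one trajectory, to be averaged over the dataset. It is *unbiased* if $\mathbb E_{M'}T=v(M')$ for every MDP $M'$ on the tree. One example is importance sampling, $V_{\rm IS}=\rho_{1:H}R$. Another is DR with any $\widehat Q$:

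$$
V_{\rm DR}=V_{\rm IS}+\sum_{t=1}^H\rho_{1:t-1}\big(\widehat V(h_t)-\rho_t\widehat Q(h_t,a_t)\big),\qquad \widehat V(h)=\sum_a\pi_1(a|h)\widehat Q(h,a).
$$

Their difference lies in the space of *action control variates*,

$$
\mathcal N=\Big\{\sum_{t=1}^Hg(h_t,a_t):\ \sum_a\pi_0(a|h)g(h,a)=0\text{ for all }h\Big\}.
$$

This space does not depend on $M$. The following facts are standard; a proof is in Appendix A.

**Lemma 1.** *(a) A positive function $L$ with $\mathbb EL=1$ equals $P_{M'}/P_M$ for some $M'$ if and only if $L\perp\mathcal N$. (b) The unbiased estimators are exactly the elements of $V_{\rm IS}+\mathcal N$.*

If $\pi_1$ has full support, every unbiased estimator is thus a DR estimator: take $\widehat Q=-g/\rho_{1:t}$.

The orthogonal projections onto $\mathcal N$ and its complement are

$$
Af=\sum_{t=1}^H\big(\mathbb E[f\mid h_t,a_t]-\mathbb E[f\mid h_t]\big),\qquad \Pi f=f-Af .
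$$

We have $\mathbb E[V_{\rm IS}\mid h_t,a_t]=\rho_{1:t}Q(h_t,a_t)$ and $\mathbb E[V_{\rm IS}\mid h_t]=\rho_{1:t-1}V(h_t)$. Hence oracle DR equals $\Pi V_{\rm IS}$.

Let $X$ be the error of oracle DR. Then $\sigma^2=\|X\|_2^2$ is the C-R bound of Jiang and Li. The errors of the unbiased estimators form the affine space $\mathcal U=V_{\rm IS}-v+\mathcal N$, and

$$
\Pi U=X,\qquad \|U\|_2^2=\sigma^2+\|U-X\|_2^2\qquad\text{for all }U\in\mathcal U. \tag{1}
$$

For $1<p<\infty$, put $p^*=\max\{p,p/(p-1)\}$. Burkholder (1984) proved that changing the signs of the differences of a real martingale multiplies its $L^p$ norm by at most $p^*-1$. The operator $\Pi-A$ is such a sign change, and $\Pi+A$ is the identity. Therefore

$$
\|Af\|_p\le\tfrac{p^*}{2}\|f\|_p,\qquad \|\Pi f\|_p\le\tfrac{p^*}{2}\|f\|_p. \tag{2}
$$

### 3.3 Comparing Estimators under All Losses

Write $U\preceq U'$ if $\mathbb E\phi(U)\le\mathbb E\phi(U')$ for every even convex $\phi:\mathbb R\to\mathbb R$. Each such $\phi$ is a constant plus a nonnegative mixture of the functions $(|x|-\lambda)_+$ with $\lambda\ge0$. Hence

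$$
U\preceq KU'\iff \mathbb E(|U|-K\lambda)_+\le K\,\mathbb E(|U'|-\lambda)_+\ \text{ for all }\lambda\ge0. \tag{3}
$$

**Definition 1.** An unbiased estimator $T$ is *$K$-optimal at $M$* if $T-v\preceq K(T'-v)$ for every unbiased $T'$.

Such an estimator is within a factor $K$ of the best in every $L^p$ norm, $1\le p\le\infty$, and in every Orlicz norm. The competitor may be chosen with knowledge of both $M$ and the loss.

Symmetry of the loss cannot be dropped. Let $H=1$, and let $\pi_1$ always take an action that $\pi_0$ takes with probability $q$. Let the reward be $\pm1$ with equal probabilities. The unbiased estimator $c+\rho_1(R-c)$ is at most $1$ for $c=1$, and at least $-1$ for $c=-1$. By Lemma 1, however, every unbiased estimator has range at least $2/q$.

## 4. One Estimator for All Losses

### 4.1 The Estimator

The main tool is a way to clip a control variate without introducing bias. Let $Z=\sum_tg(h_t,a_t)\in\mathcal N$ have partial sums $Z_t$, with $Z_0=0$. Let $\operatorname{clip}_m$ be the projection onto $[-m,m]$. Set $Z'_0=0$ and

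$$
Z'_t=\operatorname{clip}_m\big(Z_t+c(h_t)\big),\qquad\text{where }c(h_t)\text{ is chosen so that }\ \mathbb E[Z'_t\mid h_t]=Z'_{t-1}.
$$

Such a shift exists, since the conditional mean moves continuously from $-m$ to $m$ as $c$ increases. That mean involves only $\pi_0(\cdot|h_t)$. So $Z^{[m]}:=Z'_H$ can be computed along the trajectory without knowing the MDP.

**Lemma 2.** *We have $Z^{[m]}\in\mathcal N$ and $|Z^{[m]}|\le m$. Under every MDP on the tree,*

$$
\|Z-Z^{[m]}\|_1\le2\,\mathbb E(|Z|-m)_+, \tag{4}
$$

$$
\langle Z^{[m]},Z-Z^{[m]}\rangle\ge0. \tag{5}
$$

The proof is deferred to Appendix A. Although the clipping is repeated $H$ times, its cost in (4) does not grow with $H$.

We now combine estimators that are optimal at different error scales. Define

$$
k(\lambda)=\min_{U\in\mathcal U}\mathbb E(|U|-\lambda)_+ .
$$

This is a finite linear program. The function $k$ is continuous and nonincreasing, and it vanishes for large $\lambda$.

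Start from $\lambda_0=0$ and write $k_j=k(\lambda_j)$. While $k_j>0$, let $\mu_j$ be the first point at which $k(\mu_j)=k_j/2$, and set $\lambda_{j+1}=2\mu_j$. Then

$$
\lambda_{j+1}>2\lambda_j,\qquad k_{j+1}\le k_j/2, \tag{6}
$$

so the procedure stops at an index $J$ with $k_J=0$.

Let $T_j$ be an unbiased estimator whose error attains $k(\lambda_j)$. Our estimator is

$$
T^\star=T_J+\sum_{j=0}^{J-1}(T_j-T_{j+1})^{[\lambda_j+\lambda_{j+1}]}. \tag{7}
$$

**Theorem 1.** *$T^\star$ is unbiased and $14$-optimal at $M$.*

*Proof.* Put $U_j=T_j-v$, $D_j=U_j-U_{j+1}\in\mathcal N$, and $D'_j=D_j^{[\lambda_j+\lambda_{j+1}]}$. Unbiasedness follows from Lemmas 1 and 2. The triangle inequality and (4) give

$$
\|D_j-D'_j\|_1\le2\,\mathbb E(|D_j|-\lambda_j-\lambda_{j+1})_+\le2(k_j+k_{j+1}).
$$

For every $0\le i\le J$, the error $Y=T^\star-v$ can be written as

$$
Y=U_i+\sum_{j<i}D'_j+\sum_{i\le j<J}(D'_j-D_j).
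$$

By (6), the first sum is at most $\sum_{j<i}(\lambda_j+\lambda_{j+1})\le3\lambda_i$ in absolute value. The second has $L^1$ norm at most $2\sum_{i\le j<J}(k_j+k_{j+1})\le6k_i$. Hence

$$
\mathbb E(|Y|-4\lambda_i)_+\le7k_i .
$$

Given $\lambda\ge0$, take the largest $i$ with $\lambda_i\le2\lambda$. Either $i=J$ and $k_i=0$, or $\lambda<\mu_i$. In both cases $k_i\le2k(\lambda)$, so

$$
\mathbb E(|Y|-8\lambda)_+\le14\,k(\lambda).
$$

By (3), $Y\preceq14U$ for every $U\in\mathcal U$. ∎

### 4.2 Variance Analysis

Theorem 1 bounds the variance only by a constant multiple of $\sigma^2$. A further round of clipping brings it arbitrarily close to $\sigma^2$, at a logarithmic cost in the other losses.

**Theorem 2.** *For every tree MDP $M$ and every $0<\epsilon\le1$, there is an unbiased estimator that has variance at most $(1+\epsilon)\sigma^2$ and is $K$-optimal at $M$, with*

$$
K=126\,\big(10+\ln(1/\epsilon)\big).
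$$

We have not optimized the constants. Section 5 shows that the logarithm is necessary.

The proof, in Appendix B, splits the error of $T^\star$ into layers according to its magnitude. Subtracting from each layer its projection onto $\mathcal N$ would give oracle DR. We subtract only the part of each projection that lies between two clipping levels. The upper level controls the maximal error, and the lower level controls the absolute error.

### 4.3 Sample Averages and Confidence

Write $\overline T_n$ for the average of $T$ over $n$ independent trajectories. To compare it with arbitrary estimators, including biased ones, we use the neighborhood

$$
\mathcal B=\{M':\ \tfrac12\le P_{M'}/P_M\le\tfrac32\}.
$$

The finite-sample counterpart of $\sigma/\sqrt n$ is

$$
\omega_n=\min_{U\in\mathcal U}\|U\|_{(n)},\qquad \|U\|_{(n)}=\min_{U=F+G}\Big\{\|F\|_1+\frac{\|G\|_2}{\sqrt n}\Big\}.
$$

**Theorem 3.** *Let $T$ be $K$-optimal at $M$. The following hold for every $n\ge1$.*

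*(a) For every unbiased $T'$, we have $\overline T_n-v\preceq4K(\overline{T'}_n-v)$.*

*(b) With the infimum taken over all estimators $\hat v$ based on $n$ trajectories,*

$$
\frac{\omega_n}{8}\le\inf_{\hat v}\sup_{M'\in\mathcal B}\mathbb E_{M'}|\hat v-v(M')|\le\sup_{M'\in\mathcal B}\mathbb E_{M'}|\overline T_n-v(M')|\le3K\omega_n .
$$

*(c) Let $B\ge15$. Under every $M'\in\mathcal B$, the median of $B$ independent copies of $\overline T_n$ has error at most $12K\omega_n$ with probability at least $1-e^{-B/8}$. Conversely, every estimator based on $Bn$ trajectories has, under some $M'\in\mathcal B$, error at least $\omega_n/16$ with probability greater than $e^{-B/8}$.*

The proof is in Appendix C. The statistic $T^\star$ depends on neither $n$ nor $B$. On $\mathcal B$, reducing each trajectory to this one number therefore costs only a constant factor in absolute and high-confidence error, whatever the amount of data.

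### 4.4 An Extension

Computing (7) requires a model of the whole tree. Lemma 2 also has a use that requires no model: it crops any DR estimator without adding bias.

**Proposition 1.** *Suppose that $R\in[0,1]$ and $\rho_{1:H}\le b$. For any unbiased $T$, the estimator*

$$
T_{\rm crop}=V_{\rm IS}+(T-V_{\rm IS})^{[2b]}
$$

*is unbiased and lies in $[-2b,3b]$. Under every MDP on the tree, $T_{\rm crop}-v\preceq3(T-v)$.*

*Proof.* Unbiasedness and the range follow from Lemma 2. Since $|V_{\rm IS}-v|\le b$, we have $|T_{\rm crop}-v|\le3b$. This gives (3) for $\lambda\ge b$.

By (4), $\|T_{\rm crop}-T\|_1\le2\,\mathbb E(|T-v|-b)_+$. So for $\lambda<b$,

$$
\mathbb E(|T_{\rm crop}-v|-3\lambda)_+\le\mathbb E(|T-v|-3\lambda)_++2\,\mathbb E(|T-v|-b)_+\le3\,\mathbb E(|T-v|-\lambda)_+ .\qquad∎
$$

## 5. Hardness of Matching All Losses

We now show that the conflict between variance and the other losses is real, and that Theorem 2 resolves it at the best possible rate.

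**Definition 2.** Let $K(H,\epsilon)$ be the infimum of the $K$ with the following property: every tree MDP of horizon $H$, with any policies, has a $K$-optimal estimator of variance at most $(1+\epsilon)\sigma^2$. We write $K(H,\infty)$ when the variance is unrestricted.

**Theorem 4.** *For every $H\ge1$,*

$$
K(H,0)=2H+1,\qquad 2\le K(H,\infty)\le14 .
$$

*For $0<\epsilon\le1/36$,*

$$
\frac23\min\Big\{H,\Big\lfloor\log_4\frac1{9\epsilon}\Big\rfloor\Big\}\le K(H,\epsilon)\le\min\Big\{2H+1,\ 126\Big(10+\ln\frac1\epsilon\Big)\Big\}.
$$

*For oracle DR, the factor $2H+1$ is sharp under maximal error alone, and also under mean absolute error alone.*

**Observation 1.** *Averaging does not remove this loss. For every $n$, $H$ and $c<2H+1$, there is an instance with $\omega_n>0$ in which the average of $n$ oracle DR estimates has mean absolute error at least $c\,\omega_n$.*

**Implication.** Attaining the C-R bound exactly can cost a factor linear in the horizon under other losses. Any fixed relative slack in the variance removes the dependence on the horizon.

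The linear cost does not appear in any fixed $L^p$ norm with $1<p<\infty$. By (1) and (2), oracle DR is within $p^*/2$ of optimal there. Indeed, (1) shows that it is a martingale transform, with multipliers $0$ and $1$, of *every* unbiased estimator. The sharp $L^p$ constants for such transforms were studied by Choi (1992).

**Relaxed Case.** Jiang and Li also consider DAG MDPs, in which different histories can reach the same state. An estimator then needs to be unbiased only over the transition probabilities on the given graph, so there are more competitors. This changes the answer.

**Proposition 2.** *For every $K$ there is a DAG MDP with a known graph and $H=3$ in which no unbiased single-trajectory estimator is within a factor $K$ of optimal in both mean absolute error and standard deviation.*

The example is in Appendix D.

**Proof of Theorem 4 and Observation 1.** There are five steps.

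**1) Upper bounds.** For $U\in\mathcal U$, Eqn. (1) gives $X=U-AU$. This is a sum of $2H+1$ terms, each equal up to sign to $U$ or to a conditional expectation of $U$. Jensen's inequality gives $X\preceq(2H+1)U$. The other upper bounds are Theorems 1 and 2.

**2) Maximal error.** Fix $a\in(0,1)$ and put $\theta=(1-a)/(1+a)$. Define a process $y_0,\ldots,y_{2H+1}$ as follows.

- It starts at $y_0=0$, and $y_1=\pm a$ with equal probabilities.
- From $\pm a$ it moves to $\mp a$ with probability $\theta$, and to $\pm1$ otherwise.
- The points $\pm1$ are absorbing.

This is a martingale, because $-a\theta+(1-\theta)=a$. Let the odd moves be observations and the even moves be actions. Take $\pi_1=\pi_0$ and $R=y_{2H+1}$. Then $v=0$ and $|V_{\rm IS}|=|R|\le1$.

The error $X=\Pi R$ is the sum of the odd increments. Let $E$ be the event that the process is never absorbed, so that $\Pr(E)=\theta^{2H}$. On $E$,

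$$
X=\operatorname{sign}(y_1)\,(2H+1)a. \tag{8}
$$

Letting $a\to1$ proves sharpness for maximal error. By (1), oracle DR is the only unbiased estimator with variance $\sigma^2$. Hence $K(H,0)=2H+1$.

**3) Absolute error.** Keep the tree and change the reward to $R'=\operatorname{sign}(y_1)\mathbf 1_E$. The value is again $0$. Since $\Pi$ is self-adjoint and $|R|\le1$,

$$
\|\Pi R'\|_1\ge\langle\Pi R',R\rangle=\langle R',\Pi R\rangle=(2H+1)a\,\|R'\|_1 .
$$

This proves sharpness for absolute error.

For Observation 1, let the first observation enter this tree with total probability $q$, and otherwise lead to reward $0$. Importance sampling shows that $\omega_n\le q\|R'\|_1$. Also $\omega_n>0$, because $X\ne0$ implies $0\notin\mathcal U$. Consider the event that exactly one of the $n$ trajectories enters. It contributes $q(1-q)^{n-1}\|\Pi R'\|_1$ to the mean absolute error of the oracle DR average. Now let $q\to0$ and $a\to1$.

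**4) Positive slack.** Let $H'=\min\{H,\lfloor\log_4(1/(9\epsilon))\rfloor\}$. Use step 2 with $a=1/3$ and horizon $H'$, padded to horizon $H$ by trivial steps. Then $\Pr(E)=4^{-H'}$ and $\sigma^2\le1$.

If an unbiased $T$ has variance at most $(1+\epsilon)\sigma^2$, then (1) gives

$$
\|T-X\|_2^2\le\epsilon\le\Pr(E)/9 .
$$

So $|T-X|\le1/3$ on some trajectory in $E$. By (8), $|T|\ge2H'/3$ on that trajectory, whereas $|V_{\rm IS}|\le1$ everywhere.

**5) Unrestricted variance.** Take one nontrivial step, with two equally likely actions $a_1=\pm1$ and $\pi_1=\pi_0$. The reward is $a_1$ with probability $1-q$, and $-a_1$ otherwise. Then $v=0$, and the unbiased estimators are $R-ca_1$ for $c\in\mathbb R$.

Such an estimator has maximal error $1+|c|$ and mean absolute error at least $(1-q)|1-c|$. The choice $c=0$ has maximal error $1$, and the choice $c=1$ has mean absolute error $2q$. So $K$-optimality requires

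$$
K\ge1+|c|\ge2-\frac{2Kq}{1-q}.
$$

Letting $q\to0$ gives $K(H,\infty)\ge2$. ∎

## 6. Conclusions

Tree MDPs satisfy an approximate, local form of the Lehmann–Scheffé theorem: one unbiased estimator is within a universal constant of optimal under all symmetric convex losses. The variance-optimal DR estimator lacks this property, and approaching its variance within $1+\epsilon$ costs a factor $\Theta(\min\{H,\log(1/\epsilon)\})$ in the worst case.

Two questions remain open. The best universal constant is known only to lie between $2$ and $14$. Also, our construction solves linear programs over the whole tree, and we do not know whether it can be computed efficiently from a compact model.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Elements of $\mathcal N$ have mean zero under every MDP, so every likelihood ratio is orthogonal to $\mathcal N$.

Conversely, let $L$ be positive with $\mathbb EL=1$ and $L\perp\mathcal N$. Write $L(x)$ for its conditional expectation given a prefix $x$. Orthogonality means that $L(ha)=L(h)$ for all $h,a$. Define

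$$
P'(o|h,a)=P(o|h,a)\,L(hao)/L(ha),
$$

and similarly for $o_1$. These are transition probabilities. Their likelihood ratio along a trajectory telescopes to $L$, which proves (a).

Since $1\in\mathcal N^\perp$, the positive elements of $\mathcal N^\perp$ with mean one span $\mathcal N^\perp$. An estimator $T$ is unbiased exactly when $T-V_{\rm IS}$ is orthogonal to all of them. This proves (b). ∎

*Proof of Lemma 2.* Each increment $Z'_t-Z'_{t-1}$ is a function of $(h_t,a_t)$ with mean zero given $h_t$. Hence $Z^{[m]}\in\mathcal N$. The bound $|Z^{[m]}|\le m$ holds by construction.

To prove (4), condition on $h_t$, and let expectations be conditional for now. Write $x=Z_{t-1}$, $y=Z'_{t-1}$, $\xi=Z_t$ and $\xi'=Z'_t$. Then $\mathbb E\xi=x$ and $\mathbb E\xi'=y$. By Jensen's inequality, the quantities

$$
\alpha=\mathbb E(\xi-m)_+-(x-m)_+,\qquad\beta=\mathbb E(-\xi-m)_+-(-x-m)_+
$$

are nonnegative. They satisfy

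$$
\mathbb E|\xi-\operatorname{clip}_m\xi|=(|x|-m)_++\alpha+\beta,\qquad \mathbb E\operatorname{clip}_m\xi=\operatorname{clip}_mx-\alpha+\beta .
$$

The difference $\xi'-\operatorname{clip}_m\xi$ has constant sign, namely that of $c(h_t)$. Therefore

$$
\mathbb E|\xi'-\operatorname{clip}_m\xi|=|y-\mathbb E\operatorname{clip}_m\xi|\le|y-\operatorname{clip}_mx|+\alpha+\beta .
$$

Since $|y|\le m$, we have $(|x|-m)_++|y-\operatorname{clip}_mx|=|x-y|$. Adding the two estimates gives

$$
\mathbb E|\xi-\xi'|\le|x-y|+2(\alpha+\beta)=|x-y|+2\big(\mathbb E(|\xi|-m)_+-(|x|-m)_+\big).
$$

Take unconditional expectations and sum over $t$. The sum telescopes to (4).

For (5), note that given $h_t$, both $\xi'$ and $\xi-\xi'$ are nondecreasing functions of $\xi$. Their conditional covariance is therefore nonnegative. By orthogonality of martingale increments, $\langle Z^{[m]},Z-Z^{[m]}\rangle$ is the sum over $t$ of the expectations of these covariances. ∎

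## Appendix B. Proof of Theorem 2

Let $Y=T^\star-v$. By Theorem 1, $\|Y\|_2\le14\sigma$. Put $\kappa=3(10+\ln(1/\epsilon))\ge30$ and $\eta=e^{-\kappa}$. For $u>0$, define

$$
f_u=\operatorname{sign}(Y)\mathbf 1\{|Y|>u\},\qquad p(u)=\Pr(|Y|>u),\qquad w_u=f_u-(Af_u)^{[2\kappa]}+(Af_u)^{[\eta]}.
$$

These are piecewise constant in $u$ and vanish for large $u$. We have $Y=\int_0^\infty f_u\,du$. Set $W=\int_0^\infty w_u\,du$. Then $W-Y\in\mathcal N$, so $T^\star+(W-Y)$ is an unbiased estimator whose error at $M$ is $W$. We show that it has both required properties.

**1) The size of one layer.** Fix $u$, omit it from the notation, and put $Z=Af$. For $x\ge0$, $m>0$ and $q>1$, elementary maximization gives

$$
(x-m)_+\le(q-1)^{q-1}q^{-q}m^{1-q}x^q .
$$

By (2), $\mathbb E|Z|^q\le(q^*/2)^q\,p$. Apply these bounds with $(q,m)=(1+\kappa,2\kappa)$ and with $(q,m)=(1+1/\kappa,\eta)$. They give

$$
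\mathbb E(|Z|-2\kappa)_+\le\tfrac12\,4^{-\kappa}p\le\tfrac12\eta p,\qquad \mathbb E(|Z|-\eta)_+\le\tfrac12e\kappa p .
$$

By (4),

$$
\|Z-Z^{[2\kappa]}\|_1\le\eta p,\qquad\|Z-Z^{[\eta]}\|_1\le e\kappa p. \tag{9}
$$

It follows that

$$
\|w\|_\infty\le1+2\kappa+\eta\le3\kappa,\qquad\|w\|_1\le(1+\eta+e\kappa)p\le3\kappa p. \tag{10}
$$

**2) All losses.** By (10), $(|W|-3\kappa\lambda)_+\le\int_\lambda^\infty|w_u|\,du$ for every $\lambda\ge0$. Hence

$$
\mathbb E(|W|-3\kappa\lambda)_+\le3\kappa\int_\lambda^\infty p(u)\,du=3\kappa\,\mathbb E(|Y|-\lambda)_+ .
$$

Thus $W\preceq3\kappa Y$. By Theorem 1 the estimator is $42\kappa$-optimal, which is the stated factor.

**3) The distance of one layer from its projection.** Put

$$
r=w-\Pi f=(Z-Z^{[2\kappa]})+Z^{[\eta]}.
$$

For $N\in\mathcal N$ we have $\langle Z,N\rangle=\langle f,N\rangle$. So (5) and (9) give

$$
\|Z-Z^{[2\kappa]}\|_2^2\le\langle f,Z-Z^{[2\kappa]}\rangle\le\eta p,\qquad\|Z^{[\eta]}\|_2^2\le\langle f,Z^{[\eta]}\rangle\le\eta p .
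$$

Therefore

$$
\|r\|_2\le2\sqrt{\eta p}. \tag{11}
$$

For $q\in\{4/3,4\}$, Eqn. (10) gives $\|w\|_q\le3\kappa p^{1/q}$, and (2) gives $\|\Pi f\|_q\le2p^{1/q}$. Hence

$$
\|r\|_q\le4\kappa p^{1/q}. \tag{12}
$$

**4) Summing the layers.** Let $u<u'$. By Cauchy–Schwarz and (11),

$$
|\langle r_u,r_{u'}\rangle|\le4\eta\,p(u)^{1/2}p(u')^{1/2}.
$$

By Hölder's inequality and (12),

$$
|\langle r_u,r_{u'}\rangle|\le16\kappa^2p(u)^{1/4}p(u')^{3/4}.
$$

The geometric mean of these two bounds is $8\kappa\sqrt\eta\;p(u)^{3/8}p(u')^{5/8}$. The weighted AM–GM inequality gives

$$
p(u)^{3/8}p(u')^{5/8}\le\tfrac38\,p(u)(u/u')^{5/4}+\tfrac58\,p(u')(u'/u)^{3/4}.
$$

The integral of the right side over $0<u<u'$ is $4\int_0^\infty u\,p(u)\,du=2\|Y\|_2^2$.

Since $\Pi Y=X$, we have $W-X=\int_0^\infty r_u\,du$. Consequently

$$
\|W-X\|_2^2\le32\kappa e^{-\kappa/2}\|Y\|_2^2\le6272\,\kappa e^{-\kappa/2}\sigma^2\le e^{10-\kappa/3}\sigma^2=\epsilon\sigma^2 .
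$$

The last inequality uses $\kappa e^{-\kappa/6}\le6/e$. By (1), the variance is at most $(1+\epsilon)\sigma^2$. ∎

## Appendix C. Proof of Theorem 3

**Part (a).** Let $U_i$ and $U'_i$ be the errors of $T$ and $T'$ on trajectory $i$. Let $s_i$ be independent uniform signs. For independent mean-zero variables $\xi_i$, the standard symmetrization inequalities state that

$$
\sum_i\xi_i\preceq2\sum_is_i\xi_i,\qquad \sum_is_i\xi_i\preceq2\sum_i\xi_i .
$$

For convex $\phi$ and fixed $z$, the function $x\mapsto\phi(z+x)+\phi(z-x)$ is even and convex. So in a signed sum we may replace $U_i$ by $KU'_i$, one index at a time. This gives

$$
\sum_iU_i\preceq2\sum_is_iU_i\preceq2K\sum_is_iU'_i\preceq4K\sum_iU'_i .
$$

**Upper bounds in (b) and (c).** For $s>0$, the function $\phi_s(x)=\min_y\{|x-y|+y^2/(2s)\}$ is even and convex. Moreover,

$$
\|U\|_{(n)}=\inf_{s>0}\Big\{\mathbb E\phi_s(U)+\frac{s}{2n}\Big\}.
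$$

This norm is therefore monotone under $\preceq$, and $\|T-v\|_{(n)}\le K\omega_n$.

Take a decomposition $T-v=F+G$ that attains the norm. Under $M'\in\mathcal B$, unbiasedness shows that $\overline T_n-v(M')$ is the sum of the centered averages of $F$ and $G$. Hence

$$
\mathbb E_{M'}|\overline T_n-v(M')|\le2\,\mathbb E_{M'}|F|+\sqrt{\mathbb E_{M'}G^2/n}\le3\|T-v\|_{(n)}\le3K\omega_n .
$$

By Markov's inequality, each average has error above $12K\omega_n$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the $B$ averages do so with probability at most $e^{-B/8}$.

**Lower bounds in (b) and (c).** The dual norm of $\|\cdot\|_{(n)}$ is $\max\{\|\cdot\|_\infty,\sqrt n\|\cdot\|_2\}$. By the Hahn–Banach theorem, some $L\perp\mathcal N$ of dual norm at most $1$ satisfies $\langle L,V_{\rm IS}-v\rangle=\omega_n$.

Put $L_0=L-\mathbb EL$. It is orthogonal to $\mathcal N$ and has the same inner product with $V_{\rm IS}-v$. It also satisfies $|L_0|\le2$ and $\|L_0\|_2^2\le1/n$.

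For $0<\theta\le1/4$, Lemma 1 gives MDPs $M_\pm\in\mathcal B$ with likelihood ratios $1\pm\theta L_0$. Their values are $v\pm\theta\omega_n$. Bounding KL divergence by $\chi^2$ divergence,

$$
\mathrm{KL}(P_{M_+}\|P_{M_-})\le\mathbb E\frac{(2\theta L_0)^2}{1-\theta L_0}\le\frac{8\theta^2}{n}.
$$

For (b), take $\theta=1/4$. By Pinsker's inequality, the laws of $n$ trajectories have total variation distance at most $1/2$. The values differ by $\omega_n/2$. So the two absolute risks of any estimator sum to at least $\omega_n/4$.

For (c), take $\theta=1/16$. The laws of $Bn$ trajectories have KL divergence at most $B/32$. The Bretagnolle–Huber inequality gives

$$
\Pr\nolimits_{M_+}(\hat v\le v)+\Pr\nolimits_{M_-}(\hat v>v)\ge\tfrac12e^{-B/32}.
$$

Under one of the two MDPs, the error is thus at least $\omega_n/16$ with probability at least $\frac14e^{-B/32}$. This exceeds $e^{-B/8}$ when $B\ge15$. ∎

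## Appendix D. A Counterexample for DAG MDPs

*Proof of Proposition 2.* The graph is as follows.

- From the initial state, action *left* leads to $u_1$ with probability $p$, and to $u_2$ otherwise. Action *right* leads to $u_3$.
- At each $u_i$, action *go* leads to a common state $G$. Action *quit* leads to a state whose final reward is $0$.
- At $G$ there is one action, and the final reward is $\pm1$ with mean $\theta$.

The unknown parameters are $p$ and $\theta$. The target policy chooses *left*, and chooses *go* only at $u_1$, so $v=p\theta$.

Fix $q\in(0,1)$. The behavior policy is uniform, except that it chooses *go* at $u_1$ with probability $q^3$. The three routes to $G$ then have probabilities $pq^3/2$, $(1-p)/4$ and $1/4$.

Let $T$ be unbiased. On the route through $u_i$, let $w_i$ be half the difference between its values for rewards $+1$ and $-1$. Comparing the coefficients of $\theta$ in $\mathbb ET=p\theta$ gives

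$$
\tfrac12pq^3w_1+\tfrac14(1-p)w_2+\tfrac14w_3=p\qquad\text{for all }p .
$$

Put $x=w_3/4$. Letting $p\to1$ gives $w_1=2(1-x)/q^3$.

Now evaluate at the MDP with $p=q$ and $\theta=0$, where $v=0$. The third route and the first route give, respectively,

$$
\|T\|_1\ge|x|,\qquad\|T\|_2^2\ge\tfrac12q^4w_1^2=2(1-x)^2/q^2 .
$$

The estimator $2q^{-3}R\,\mathbf 1\{u_1\text{ is visited}\}$ is unbiased and has $L^1$ norm $q$. The estimator $4R\,(\mathbf 1\{u_3\text{ is visited}\}-\mathbf 1\{u_2\text{ is visited}\})$ is unbiased and has second moment at most $8$.

If $T$ is within a factor $K$ of both, then $|x|\le Kq$ and $|1-x|\le2Kq$. Hence $K\ge1/(3q)$, and choosing $q<1/(3K)$ proves the claim. ∎
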